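\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}[section]

\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Sliding Dynamics and Exact Rates for the\\ Monotone Accelerated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monotone accelerated proximal gradient method discards every candidate that raises the objective. We ask what this test does to the trajectory, and answer the question for smooth problems and small step sizes $s$. The limit of the method is not the usual equation with damping $\alpha/\tau$, but a well-posed complementarity system whose solutions slide along geodesics of the level sets. If the Hessian at the minimizer has eigenvalues $0<\lambda_1<\dots<\lambda_d$, sliding has two opposite effects. It destroys the polynomial rate $\tau^{-\alpha}$, and, in the absence of long stalls, it replaces $\lambda_1$ by a fixed multiple of $\lambda_2$ in the linear rate. For generic planar problems we find both rates exactly. The polynomial exponent drops from $\alpha$ to $2+2(\alpha-2)\lambda_1/(\lambda_1+\lambda_2)$, while the linear-rate constant of monotone FISTA rises from $s\lambda_1$ to $s\Lambda$, where $\Lambda\ge\frac78\lambda_2$ is an explicit ratio of elliptic integrals. Consequently, even with $s=1/L$, the linear-rate constant of monotone FISTA can exceed that of FISTA by any factor.
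\end{abstract}

\section{Introduction}
Let $F=f+g$, where $f$ is convex and $L$-smooth and $g$ is a proper closed convex function. To minimize $F$, Wang and Peypouquet \cite{WP} study the iteration
\begin{equation}\label{MAPM}\tag{M-APM}
\left\{
\begin{aligned}
z_k&=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\\
y_{k+1}&=z_k\ \text{ if }F(z_k)\le F(y_k),\qquad y_{k+1}=y_k\ \text{ otherwise},\\
x_{k+1}&=y_{k+1}+\frac{t_k-1}{t_{k+1}}(y_{k+1}-y_k)+\frac{t_k}{t_{k+1}}(z_k-y_{k+1})+\frac{t_k(\gamma-1)}{t_{k+1}}(z_k-x_k),
\end{aligned}
\right.
\end{equation}
which we start from $y_0=x_0$. Here $t_k\sim k/(\alpha-1)$, and Nesterov's classical sequence has $\alpha=3$. The choice $\gamma=1$ gives the monotone FISTA (M-FISTA) of Beck and Teboulle \cite{BTmono}. If, in addition, the test $F(z_k)\le F(y_k)$ is dropped and every candidate $z_k$ is accepted, one recovers FISTA \cite{BT}.

The available guarantees do not distinguish the methods with and without the test. Both converge at the rate $\cO(1/k^2)$. For $\mu$-strongly convex $f$, both converge like $(1+\rho)^{-k}$. The constant $\rho\sim\mu/(16L)$ was obtained in \cite{LSY} for FISTA and in \cite{FS} for M-FISTA, and $\mu/(4L)$ was obtained for FISTA in \cite{BCL}. With $\gamma=2/3$, the constant $\mu/(3L)$ is proved in \cite{WP}, with and without the test. That proof uses the test only through the inequality $F(y_{k+1})\le F(z_k)$, so it cannot detect any effect of the rejections.

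Without the test, the behavior on smooth problems is well understood. As $s\to0$, the iterates follow the equation
\begin{equation}\label{AVD}\tag{AVD}
\ddot y+\frac\alpha\tau\,\dot y+\nabla f(y)=0
\end{equation}
of Su, Boyd and Cand\`es \cite{SBC}; see also \cite{ACPR}. On a positive definite quadratic, the values along \eqref{AVD} are $\cO(\tau^{-\alpha})$. The values along the iterates eventually contract by the factor $1-s\lambda_1$ per step, where $\lambda_1$ is the smallest eigenvalue \cite{LFP,TBZ}. We know of no corresponding description of \eqref{MAPM}. The closest works appear to be \cite{BI}, which compares trajectories of FISTA and M-FISTA on examples, and the literature on restarts \cite{OC,SBC}. However, a restart erases the momentum, whereas a rejection keeps it.

This leads to our question: \emph{which dynamics does \eqref{MAPM} discretize, and does the test make the method faster or slower?} We take $g=0$ and work in $\R^d$. Our answers are listed below and compared with earlier results in Table~\ref{Tab}.

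\begin{itemize}
\item As $s\to0$, the iterates converge to the unique solution of a complementarity system. It follows \eqref{AVD} downhill, and slides along a geodesic of the current level set when \eqref{AVD} would go uphill (Theorem~\ref{T:limit}).
\item The test slows the polynomial phase. Near a nondegenerate minimizer with simple Hessian spectrum, no solution keeps the rate $\tau^{-\alpha}$, unless it hits the minimizer exactly. On each such quadratic with $d\ge2$, the rate that holds uniformly in the initial point is precisely $\tau^{-2}$, for every $\alpha\ge3$ (Theorem~\ref{T:poly}).
\item The test speeds up the linear phase. If the runs of rejections have bounded length and $s$ is small, the rate constant is at least $\gamma s\lambda_2/7$, however small $\lambda_1$ is (Theorem~\ref{T:linear}).
\item In the plane, for $\gamma\le1$, we prove the exact law
$$-\log\left(f(y_k)-\min f\right)\sim p\log(k\sqrt s)+\Lambda sk\qquad(s\to0,\ k\sqrt s\to\infty),$$
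with explicit $p$ and $\Lambda$ and no assumption on the rejections (Theorem~\ref{T:plane}). It holds whenever the limit solution does not hit the minimizer, which is the generic case (Proposition~\ref{P:generic}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Polynomial exponents and linear-rate constants. The last three rows concern small steps.}
\label{Tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method and setting & Exponent & Rate constant & Reference\\
\midrule
M-FISTA, upper bound, $s=1/(2L)$ & $2$ & $\mu/(16L)$ & \cite{FS}\\
\eqref{MAPM}, upper bound, $s=1/L$, $\gamma=2/3$ & $2$ & $\mu/(3L)$ & \cite{WP}\\
No test, quadratics, exact & $\alpha$ & $s\lambda_1$ & \cite{SBC,LFP}\\
\eqref{MAPM}, no exact hit, no long stalls & $<\alpha$ & $\ge\gamma s\lambda_2/7$ & Theorems \ref{T:poly}, \ref{T:linear}\\
\eqref{MAPM}, generic planar problem, exact & $2+\frac{2(\alpha-2)\lambda_1}{\lambda_1+\lambda_2}$ & $s\Lambda\ge\frac78\gamma s\lambda_2$ & Theorem \ref{T:plane}\\
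\bottomrule
\end{tabular}
\end{table}

Section~\ref{S:limit} derives the limit system, and Section~\ref{S:energy} contains energy estimates for large times. We apply them in arbitrary dimension in Section~\ref{S:any} and in the plane in Section~\ref{S:plane}. Section~\ref{S:ext} treats genericity and the step size $1/L$, and Section~\ref{S:concl} concludes.

\section{The limit dynamics}\label{S:limit}
\subsection{Preliminaries}
\begin{hypothesis}\label{H1}
We have $g=0$. The function $f:\R^d\to\R$ is convex and $L$-smooth, has a locally Lipschitz Hessian, and has the unique minimizer $0$, with $f(0)=0$. The parameter $\gamma\in(0,2)$ is fixed. The sequence $(t_k)$ is strictly increasing, $t_0=1$, $t_{k+1}(t_{k+1}-1)\le t_k^2$, and $t_{k+1}-t_k\to1/(\alpha-1)$ with $\alpha\ge3$.
\end{hypothesis}

This covers Nesterov's sequence and $t_k=(k+\alpha-1)/(\alpha-1)$. Set
$$h=\sqrt{\gamma s},\qquad v_k=\frac{x_k-y_k}{h},\qquad e_k=\frac{f(z_k)-f(y_k)}{h^2}.$$
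Let $\theta_k=1$ if $e_k\le0$ (acceptance), and $\theta_k=0$ otherwise (rejection). Then \eqref{MAPM} reads
\begin{equation}\label{E:rec}
y_{k+1}=y_k+h\theta_k\Big(v_k-\frac h\gamma\nabla f(x_k)\Big),\qquad
v_{k+1}=(1-c_k)v_k-h\,\frac{t_k-\theta_k/\gamma}{t_{k+1}}\nabla f(x_k),
\end{equation}
where
\begin{equation}\label{E:ck}
c_k:=1-\frac{t_k-\theta_k}{t_{k+1}}\in[0,1],\qquad c_k=\frac{1+(\alpha-1)\theta_k+o(1)}{k}\quad(k\to\infty).
\end{equation}
We use the following functions of $(y,v)$:
$$u=\langle\nabla f(y),v\rangle,\quad a=\|\nabla f(y)\|^2,\quad b=\langle\nabla^2f(y)v,v\rangle,\quad W=f(y)+\tfrac12\|v\|^2,\quad r=\frac{f(y)}W.$$
A subscript $k$ means evaluation at $(y_k,v_k)$. The letters $c,C$ denote positive constants that may change from line to line.

For $s\le\min\{1,2-\gamma\}/L$, the energy estimate \cite[Proposition~1]{WP} gives
$$\tfrac12\|y_k+ht_kv_k\|^2+h^2t_k(t_k-1)f(y_k)\le\tfrac12\|x_0\|^2.$$
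It is stated there for Nesterov's sequence, but its proof needs only $t_k\ge1$ and $t_{k+1}(t_{k+1}-1)\le t_k^2$. The sublevel sets of $f$ are bounded and $f(y_k)$ is nonincreasing. Hence, uniformly for bounded $x_0$,
\begin{equation}\label{E:Wk}
W_k\le C/(kh)^2\qquad(k\ge1).
\end{equation}

\subsection{A complementarity system}
Consider the system
\begin{equation}\label{MAVD}\tag{M-AVD}
\left\{
\begin{aligned}
&\dot y=\theta v,\qquad \dot v=-\frac{1+(\alpha-1)\theta}{\tau}\,v-\nabla f(y),\\
&0\le\theta\le1,\qquad u\le0,\qquad(1-\theta)u=0,
\end{aligned}
\right.
\end{equation}
with $y(0)=x_0$ and $v(0)=0$. A solution is a locally Lipschitz pair $(y,v)$ on $[0,\infty)$ that satisfies the system almost everywhere, for some measurable $\theta$. We say that it \emph{terminates} if $y$ reaches $0$ in finite time. On intervals where $u<0$, the system is \eqref{AVD}. Since $\theta u=u$, we have
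\begin{equation}\label{E:ids}
\frac{d}{d\tau}f(y)=u,\qquad \dot u=\theta b-a-\frac\alpha\tau u,\qquad \dot W=-\frac{1+(\alpha-1)\theta}\tau\|v\|^2\ge-\frac{2\alpha}\tau W.
\end{equation}
In particular, $W$ stays positive if $x_0\ne0$. We also use the energy of \cite{SBC}, with $v$ in place of $\dot y$:
\begin{equation}\label{E:cE}
\cE=\tau^2f(y)+\tfrac12\|(\alpha-1)y+\tau v\|^2,\qquad
\dot\cE=2\tau f(y)-(\alpha-1)\tau\langle\nabla f(y),y\rangle\le0.
\end{equation}

\begin{proposition}\label{P:basic}
Let Hypothesis \ref{H1} hold. Every solution of \eqref{MAVD} has the following properties.
\begin{itemize}
\item[(i)] The function $f(y)$ is nonincreasing, and $W\le C/\tau^2$ uniformly for bounded $x_0$.
\item[(ii)] On an interval where $u=0$ and $y\neq0$, we have $\theta=a/b$, and $y$ moves along a geodesic of a level set of $f$.
\item[(iii)] If $u(\tau_0)=0$ and $b\ge a$ on $[\tau_0,\tau_1]$, then $f(y)$ is constant on $[\tau_0,\tau_1]$.
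\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{E:ids}, \eqref{E:cE} and the boundedness of the sublevel sets. In (ii), $\dot u=0$ gives $\theta b=a>0$. The unit tangent $v/\|v\|$ then has derivative $-\nabla f(y)/\|v\|$, which is normal to the level set. In (iii), $\dot u\ge b-a\ge0$ wherever $u<0$, so $u$ cannot leave $0$.
\end{proof}

\begin{theorem}\label{T:limit}
Let Hypothesis \ref{H1} hold. For each $x_0$, the system \eqref{MAVD} has a unique solution. Let $s\to0$, let the initial points converge to $x_0$, and place the index $k$ at time $kh$. Then $(y_k,v_k)$ converges to this solution uniformly on bounded time intervals. Before termination, the step functions with values $\theta_k$ converge weakly-$*$ to $\theta$.
\end{theorem}

\begin{proof}
\emph{Compactness.} We have $\|\nabla f(x_k)\|\le L\|y_k+hv_k\|$. By \eqref{E:rec}, each step therefore multiplies $\|y_k\|+\|v_k\|$ by at most $1+Ch$, and the iterates are bounded for $kh\le T$. It follows that $\|v_k\|\le Ckh$, so that $c_k\|v_k\|\le Ch$. The piecewise linear interpolants are thus equi-Lipschitz. Along a subsequence, they converge locally uniformly and $(\theta_k)$ converges weakly-$*$. By \eqref{E:rec} and \eqref{E:ck}, the limit satisfies the two differential equations.

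Since $he_k=u_k+\cO(h)$, we have $\theta=1$ on $\{u<0\}$ and $\theta=0$ on $\{u>0\}$. On a component of $\{u>0\}$, the point $y$ is constant and $\frac d{d\tau}(\tau u)=-\tau a\le0$. This is impossible, because $u$ vanishes at the left endpoint. So the limit solves \eqref{MAVD}. Before termination, $\theta$ is determined by $(y,v)$, since $\theta b=a>0$ almost everywhere on $\{u=0\}$.

\emph{Uniqueness.} Let the solutions $w=(y,v)$ and $\tilde w$ agree on $[0,\tau_0]$. We show that they agree slightly beyond $\tau_0$. If $y(\tau_0)=0$, monotonicity keeps $y$ at $0$. Then $\theta v=0$ and $\tau v$ is constant, which determines the solution. Assume now that $y(\tau_0)\ne0$.

If $\tau_0=0$, variation of constants gives $v(\tau)=-\int_0^\tau K(\tau,\sigma)\nabla f(y(\sigma))\,d\sigma$ with $0<K\le1$. Hence $u<0$ for small $\tau>0$, and $K=(\sigma/\tau)^\alpha$ for both solutions. Gronwall's lemma applies. If $\tau_0>0$ and $b(\tau_0)=0$, then $\frac d{d\tau}(\tau^\alpha u)=\tau^\alpha(\theta b-a)<0$ near $\tau_0$. So $u<0$ just after $\tau_0$, and both solutions solve \eqref{AVD}.

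Finally, let $b(\tau_0)>0$. Substituting $\theta=(\dot u+a+\alpha u/\tau)/b$ gives
$$\dot w=X(\tau,w)+Y(\tau,w)\,\dot u,$$
with $X$ and $Y$ Lipschitz near $(\tau_0,w(\tau_0))$. Put $\Pi=w-\tilde w-Y(\tau,w)(u-\tilde u)$, where a tilde denotes evaluation along $\tilde w$. Then
$$\dot\Pi=X-\tilde X+(Y-\tilde Y)\dot{\tilde u}-\Big(\frac{d}{d\tau}Y(\tau,w)\Big)(u-\tilde u)=\cO(\|w-\tilde w\|).$$
Complementarity gives
$$(u-\tilde u)\big[(1-\theta)b-(1-\tilde\theta)\tilde b\big]=-\tilde u(1-\theta)b-u(1-\tilde\theta)\tilde b\ge0.$$
As $\dot u=(b-a-\alpha u/\tau)-(1-\theta)b$, we obtain $(u-\tilde u)(\dot u-\dot{\tilde u})\le C\|w-\tilde w\|^2$. Since $\|w-\tilde w\|^2\le C(\|\Pi\|^2+|u-\tilde u|^2)$, Gronwall's lemma applied to $\|\Pi\|^2+|u-\tilde u|^2$ completes the proof.
\end{proof}

\begin{remark}
Thus $\theta$ is the local frequency of acceptance, and the geodesic arcs are sliding modes in the sense of Filippov \cite{Fil}. The parameter $\gamma$ enters only through the time scale. The friction coefficient falls from $\alpha$ to $1+(\alpha-1)\theta$ during sliding, which will explain the loss in the polynomial rate.
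\end{remark}

\section{Energy estimations at large times}\label{S:energy}
\begin{hypothesis}\label{H2}
Hypothesis \ref{H1} holds, $d\ge2$, and $A=\nabla^2f(0)$ has eigenvalues $0<\lambda_1<\dots<\lambda_d$, with orthonormal eigenvectors $q_1,\dots,q_d$.
\end{hypothesis}

This hypothesis is in force from now on. Set $r_-=\lambda_1/(\lambda_1+\lambda_d)$. As $y\to0$, we have $b\ge(\lambda_1-o(1))\|v\|^2$ and $a\le(2\lambda_d+o(1))f(y)$. Therefore
\begin{equation}\label{E:ba}
b-a\ge2W\big[(\lambda_1+\lambda_d)(r_--r)-o(1)\big],
\end{equation}
and the term $o(1)$ is absent when $f$ is quadratic.

\subsection{Rescaled limits}
Let $\cS$ be the set of solutions $(y,v,\theta)$, defined on all of $\R$, of the frictionless system
$$\dot y=\theta v,\qquad\dot v=-Ay,\qquad0\le\theta\le1,\qquad u\le0,\qquad(1-\theta)u=0,\qquad W\equiv1.$$
Here $u,a,b,W,r$ refer to the quadratic $\frac12\langle Ay,y\rangle$. Give $(y,v)$ the topology of locally uniform convergence, and $\theta$ the weak-$*$ topology. Then $\cS$ is compact and metrizable, and time shifts act continuously on it. On $\cS$ we have $\dot r=u\le0$.

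A \emph{late sequence} is a sequence of runs of \eqref{MAPM} with bounded initial points and $s_n\to0$, together with indices $k_n$ such that $k_nh_n\to\infty$ and $W_{k_n}>0$. By \eqref{E:Wk}, $\rho_n:=W_{k_n}^{1/2}\to0$. We always rescale a late sequence: we divide $(y_k,v_k)$ by $\rho_n$, replace $f$ by $f(\rho_n\,\cdot)/\rho_n^2$, and place the index $k$ at time $(k-k_n)h_n$. This preserves \eqref{E:rec}, $\theta_k$ and $r_k$, and it makes $W_{k_n}=1$. The rescaled Hessians tend to $A$ locally uniformly. We omit the subscript $n$ from $h$ and $s$.

\begin{lemma}\label{L:late}
Every late sequence has a convergent subsequence. Its limit belongs to $\cS$ if $\theta$ or $r$ is bounded away from zero on $(-\infty,0]$. Solutions of \eqref{MAVD} with bounded nonzero initial points, rescaled in the same way at times $\tau_n\to\infty$, always have a subsequence converging to an element of $\cS$.
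\end{lemma}

\begin{proof}
On bounded time intervals we have $c_k=o(h)$. One step therefore changes $(y_k,v_k)$ by at most $Ch\|(y_k,v_k)\|$, which bounds the norm from above and below in both time directions. As in Theorem~\ref{T:limit}, a subsequence converges to a solution of $\dot y=\theta v$, $\dot v=-Ay$, with $\theta=1$ on $\{u<0\}$ and $\theta=0$ on $\{u>0\}$.

Suppose that $u(\tau_0)>0$. Since $\dot u=-a$ on $\{u>0\}$, we have $u>0$ and $\theta=0$ on $(-\infty,\tau_0]$. There $y$ is a nonzero constant, so $\|v\|\to\infty$ and $r\to0$ as $\tau\to-\infty$. Either assumption excludes this. Hence $u\le0$ and $\dot W=(\theta-1)u=0$. For \eqref{MAVD} the argument is the same, and $u\le0$ holds from the outset.
\end{proof}

We next describe the elements of $\cS$ that slide forever. A bar denotes a time average over $[0,\ell]$ in the limit $\ell\to\infty$.

\begin{lemma}\label{L:slide}
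If an element of $\cS$ has constant $r>0$, then $\theta b=a$ and
$$\bar\theta=\frac r{1-r},\qquad r<\frac12,\qquad\liminf_{\ell\to\infty}\frac1\ell\int_0^\ell b\,d\tau\ge\frac3{10}\lambda_2.$$
Moreover, $r_+:=\max_{\cS}r(0)$ is attained by an element with constant $r$, so that $r_+<1/2$.
\end{lemma}

\begin{proof}
We have $u\equiv0$, whence $\theta b=a$, and $\|v\|^2=2(1-r)$. The bounded function $\langle y,v\rangle$ has derivative $2(1-r)\theta-2r$, which gives $\bar\theta$. If $r\ge1/2$, this derivative is at most $\theta-1$, so $\int_0^\infty(1-\theta)\,d\tau<\infty$. A limit of time shifts then satisfies $\ddot y=-Ay$, and
$$r=\sum_iR_i\big(1+\cos(2\sqrt{\lambda_i}\,\tau+\phi_i)\big)$$
for some constants $R_i,\phi_i$. The frequencies are distinct, so this cannot be a positive constant. Hence $r<1/2$ and $\|v\|^2>1$.

Let $\hat y=\langle y,q_1\rangle$ and $\hat v=\langle v,q_1\rangle$. The functions $\beta=\lambda_1\hat y^2/(2r)$ and $\nu=\hat v^2/\|v\|^2$ take values in $[0,1]$. Take averages along a sequence of lengths that realizes the lower limit and for which all the averages below exist. The derivatives of $\hat y\hat v$ and $\hat y\hat v^3$ have zero average, that is,
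$$\|v\|^2\,\overline{\theta\nu}=2r\bar\beta,\qquad\|v\|^2\,\overline{\theta\nu^2}=6r\,\overline{\beta\nu}.$$
Thus $\overline{\beta\nu}\le\bar\beta/3$. Since $b\ge\lambda_2(1-\nu)\ge\lambda_2\beta(1-\nu)$, we get $\bar b\ge\frac23\lambda_2\bar\beta$. Also, $\theta b=a\ge2r\lambda_2(1-\beta)^2$, so the Cauchy--Schwarz inequality gives $\bar\theta\,\bar b\ge2r\lambda_2(1-\bar\beta)^2$. As $\bar\theta\le2r$, we obtain $\bar b\ge\lambda_2(1-\bar\beta)^2$. Use the first bound if $\bar\beta\ge0.45$, and the second otherwise.

Finally, a maximizer of $r(0)$ has $r=r_+$ on $(-\infty,0]$, by monotonicity and shift invariance. A limit of its shifts has $r\equiv r_+$.
\end{proof}

\subsection{Energy decrease}
The linear rate comes from terms that disappear in \eqref{MAVD}. We now compute them. Write $e^\pm=\max\{\pm e,0\}$.

\begin{proposition}\label{P:incr}
Along a late sequence, uniformly on bounded time intervals,
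\begin{align}
e_{k+1}-e_k&=\theta_kb_k-a_k+o(1),\label{E:de}\\
f(y_k)-f(y_{k+1})&=h^2e_k^-,\label{E:df}\\
W_k-W_{k+1}&=c_k\|v_k\|^2+h^2\Big[e_k^++\frac{b_k}2+\Big(\frac1\gamma-\frac12\Big)a_k\Big]+o\Big(h^2+\frac1k\Big).\label{E:dW}
\end{align}
\end{proposition}

\begin{proof}
Since $z_k-y_k=hv_k-\frac{h^2}\gamma\nabla f(x_k)$, Taylor's formula gives
\begin{equation}\label{E:taylor}
e_k=\frac{u_k}h-\frac{a_k}\gamma+\frac{b_k}2+o(1).
\end{equation}
By \eqref{E:rec} and $c_k=o(h)$, we have $u_{k+1}-u_k=h(\theta_kb_k-a_k)+o(h)$. This proves \eqref{E:de}. Identity \eqref{E:df} restates the test. Next,
$$v_{k+1}=v_k-c_kv_k-h\nabla f(x_k)+\cO(h/k),\qquad\langle\nabla f(x_k),v_k\rangle=u_k+hb_k+o(h).$$
Therefore
$$\tfrac12\|v_k\|^2-\tfrac12\|v_{k+1}\|^2=c_k\|v_k\|^2+hu_k+h^2b_k-\tfrac{h^2}2a_k+o(h^2+1/k).$$
Eliminate $u_k$ using \eqref{E:taylor}, add \eqref{E:df}, and use $e_k+e_k^-=e_k^+$.
\end{proof}

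\section{Convergence analysis I: arbitrary dimension}\label{S:any}
We start with two facts about \eqref{MAVD}. The second one says that a near miss of the minimizer is followed by a long plateau.

\begin{lemma}\label{L:limsup}
If a solution of \eqref{MAVD} does not terminate, then $r_-\le\limsup_{\tau\to\infty}r(\tau)\le r_+$.
\end{lemma}

\begin{proof}
The upper bound follows from Lemma~\ref{L:late}. Suppose that the lower bound fails. By \eqref{E:ba}, $b-a\ge cW$ for large $\tau$. Since $0<f(y)\to0$, Proposition~\ref{P:basic}(iii) shows that $u<0$ for large $\tau$. Then \eqref{E:ids} gives $\frac d{d\tau}(u/W)\ge c-\cO(1/\tau)$. This contradicts the boundedness of $u/W$.
\end{proof}

\begin{lemma}\label{L:miss}
Consider a sequence of solutions of \eqref{MAVD} with bounded initial points. Suppose that, at times $\sigma_n\to\sigma\in(0,\infty)$, we have $u=0$, $W\ge c$ and $0<\delta_n:=f(y(\sigma_n))\to0$. Then, for large $n$, there are times $\tau_n\ge c'\delta_n^{-1/2}$, with $c'>0$, such that $f(y)=\delta_n$ on $[\sigma_n,\tau_n]$ and $r(\tau_n)\ge r_--o(1)$.
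\end{lemma}

\begin{proof}
By \eqref{E:ba}, $b>a$ at $\sigma_n$. Let $\tau_n$ be the first later time at which $b=a$. Until then $f(y)=\delta_n$, by Proposition~\ref{P:basic}(iii). In particular, $\tau_n$ is finite. Now \eqref{E:ba} gives the bound on $r(\tau_n)$, so $\cE(\tau_n)\le C\tau_n^2\delta_n$. Also, $|\dot\cE|\le C\tau\delta_n$ on $[\sigma_n,\tau_n]$. Hence $\cE(\sigma_n)\le C\tau_n^2\delta_n$, while $\cE(\sigma_n)$ is bounded away from zero.
\end{proof}

\begin{theorem}\label{T:poly}
Let Hypothesis \ref{H2} hold, and set $p_+=2+2(\alpha-2)r_+$. Then $p_+<\alpha$, and:
\begin{itemize}
\item[(i)] every non-terminating solution of \eqref{MAVD} satisfies $\limsup_{\tau\to\infty}\tau^{p'}f(y(\tau))=\infty$ for all $p'>p_+$;
\item[(ii)] if $f$ is quadratic, then $c/\tau^2\le\sup_{\|x_0\|\le1}f(y(\tau))\le C/\tau^2$ for all large $\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{L:slide} gives $p_+<\alpha$. As $\tau\to\infty$, we have $\cE\sim\tau^2W$ and $\langle\nabla f(y),y\rangle\sim2f(y)$. By \eqref{E:cE} and Lemma~\ref{L:limsup},
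$$\tau\dot\cE/\cE=-2(\alpha-2)r+o(1)\ge-2(\alpha-2)r_+-o(1).$$
Hence $W\ge\tau^{-p_+-o(1)}$. Since $f(y)=rW$ and $\limsup r\ge r_-$, part (i) follows.

The upper bound in (ii) is Proposition~\ref{P:basic}(i). For the lower bound, take $x_0=\varepsilon q_1+q_d$ with small $\varepsilon>0$. The solution of \eqref{AVD} is
$$\varepsilon\varphi(\sqrt{\lambda_1}\,\tau)\,q_1+\varphi(\sqrt{\lambda_d}\,\tau)\,q_d,$$
where $\ddot\varphi+\frac\alpha\tau\dot\varphi+\varphi=0$, $\varphi(0)=1$ and $\dot\varphi(0)=0$. This normalized Bessel function has a first zero $j$. Since $\frac d{d\tau}(\tau^\alpha\dot\varphi)=-\tau^\alpha\varphi$, we have $\dot\varphi<0$ on $(0,j]$. Put $\sigma=j/\sqrt{\lambda_d}$. Then $u<0$ on $(0,\sigma]$, and for $\varepsilon=0$ we have $u>0$ just after $\sigma$. So the first positive zero $\sigma_\varepsilon$ of $u$ tends to $\sigma$ as $\varepsilon\to0$.

Up to $\sigma_\varepsilon$, the solutions of \eqref{AVD} and \eqref{MAVD} agree. At that time $W\ge c$ and $c\varepsilon^2\le f(y)\le C\varepsilon^2$, because $\varphi(\sqrt{\lambda_1}\,\sigma)>0$ and $f(y(\sigma_\varepsilon))\le f(y(\sigma))$. By Lemma~\ref{L:miss}, $f(y(\tau))\ge c\varepsilon^2$ for $\tau\le c/\varepsilon$. Choose $\varepsilon=c/\tau$ and normalize $x_0$.
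\end{proof}

\begin{remark}
For \eqref{AVD}, the supremum in (ii) is $\cO(\tau^{-\alpha})$, since $\varphi(\tau)=\cO(\tau^{-\alpha/2})$. The test therefore removes the whole gain in the exponent that strong convexity and a large $\alpha$ provide.
\end{remark}

In the linear phase the comparison is reversed. The reason is that a sliding solution must keep turning, so its velocity cannot stay in the direction $q_1$, where the dissipation $b$ is weakest.

\begin{theorem}\label{T:linear}
Let Hypothesis \ref{H2} hold. For every integer $N\ge1$ and every bounded set $B$, there is $s_0>0$ with the following property. Let $s\le s_0$ and $x_0\in B$. If, from some index on, \eqref{MAPM} never rejects $N$ candidates in a row, then
$$f(y_k)=\cO\left(e^{-\gamma s\lambda_2k/7}\right).$$
\end{theorem}

\begin{proof}
Let $\cS_N$ be the compact, shift-invariant subset of $\cS$ on which $\theta\ge1/N$ almost everywhere. We claim that there is $\ell>0$ such that
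\begin{equation}\label{E:029}
\frac1\ell\int_0^\ell b\,d\tau\ge0.29\,\lambda_2\quad\text{on }\cS_N.
\end{equation}
Otherwise, the time averages of counterexamples with $\ell\to\infty$ converge, along a subsequence, to a shift-invariant probability measure on $\cS_N$ under which $b(0)$ has mean at most $0.29\lambda_2$. The function $r$ is nonincreasing and its mean does not depend on time, so it is almost surely constant. The constant is positive, since $r\equiv0$ would give $\theta v=0$ and $\|v\|^2=2$. By Lemma~\ref{L:slide} and Fatou's lemma, the mean of $b(0)$ is at least $0.3\lambda_2$. This contradiction proves \eqref{E:029}.

Let $J=\lceil\ell/h\rceil$. Since $f(y_k)$ is nonincreasing and at most $W_k$, it suffices to show that, for small $s$, every run as in the statement satisfies
$$W_{k+J}\le e^{-h^2\lambda_2J/7}\,W_k\quad\text{for all large }k.$$
If not, there are runs with $s_n\to0$ for which this fails at arbitrarily large indices. Choose a failing index $k_n\ge1/s_n$ that is at least twice the index from which the assumption holds. We have $W_{k_n}>0$, because the state $(0,0)$ is stationary. This is a late sequence, and by Lemma~\ref{L:late} a subsequence converges to an element of $\cS_N$. Now sum \eqref{E:dW}, using $\gamma<2$, $1/k_n=\cO(h^2)$ and \eqref{E:029}. We obtain
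$$W_{k_n+J}\le1-h^2J\,(0.145\,\lambda_2-o(1)).$$
Since $0.145>1/7$, this contradicts the choice of $k_n$.
\end{proof}

\begin{remark}\label{R:notest}
Suppose that $f$ is quadratic and the test is dropped, so that $\theta_k\equiv1$. On the eigenvector $q_i$, the recursion \eqref{E:rec} acts by $2\times2$ matrices. For small $s$, these are invertible for $k\ge1$, and their limit has characteristic polynomial
$$\zeta^2-\big(2-(1+\gamma)s\lambda_i\big)\zeta+1-s\lambda_i.$$
Both roots have modulus $\sqrt{1-s\lambda_i}$. Hence $\limsup_kf(y_k)^{1/k}=1-s\lambda_1$ whenever $\langle x_0,q_1\rangle\ne0$, for every $\gamma$. For $\gamma=1$ this is the local rate in \cite{LFP,TBZ}.
\end{remark}

\section{Convergence analysis II: exact rates in the plane}\label{S:plane}
In this section $d=2$ and $\gamma\in(0,1]$. This range contains M-FISTA and the choice $\gamma=2/3$ of \cite{WP}. Let
$$m(\phi)=\lambda_1\cos^2\phi+\lambda_2\sin^2\phi,\qquad\Theta(\phi)=\lambda_1^2/m(\phi)^2,$$
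and define
\begin{equation}\label{E:constants}
p=2+\frac{2(\alpha-2)\lambda_1}{\lambda_1+\lambda_2},\qquad
\Lambda=\frac{\lambda_2}{\lambda_1+\lambda_2}\cdot\frac{\int_0^\pi m^{3/2}\big[2\Theta+\gamma(1-\Theta)(2-\Theta)\big]\,d\phi}{\int_0^\pi m^{1/2}\,d\phi}.
\end{equation}

\begin{lemma}\label{L:rigid}
Every element of $\cS$ has $u\equiv0$ and constant $r\le r_-$. If $r>0$ and $\phi$ is the angle from $q_1$ to $v$, then
\begin{equation}\label{E:ellipse}
b=2(1-r)m,\qquad a=\frac{2r\lambda_1\lambda_2}m,\qquad\theta=\frac r{1-r}\,\frac{\lambda_1\lambda_2}{m^2},\qquad\dot\phi^2=\frac r{1-r}\,\frac{\lambda_1\lambda_2}m.
\end{equation}
In particular, $a,b,\theta$ are periodic, with a period $P(r)$ during which $\phi$ changes by $\pi$. If $r=r_-$, then $\theta=\Theta(\phi)$.
\end{lemma}

\begin{proof}
Suppose first that $r$ is a positive constant. Since $Ay\perp v$, we have $2r=\langle A^{-1}Ay,Ay\rangle=am/(\lambda_1\lambda_2)$ and $|\dot\phi|=\sqrt a/\|v\|$. This gives \eqref{E:ellipse}. The angle passes through a multiple of $\pi$, and there $\theta\le1$ reads $r\le r_-$. By Lemma~\ref{L:slide}, it follows that $r_+\le r_-$.

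By \eqref{E:ba}, every element of $\cS$ then satisfies $b\ge a$, so $u$ is nondecreasing where it is negative. If $u(\tau_0)<0$, then $\dot r=u\le u(\tau_0)$ on $(-\infty,\tau_0]$. This contradicts $r\le1$.
\end{proof}

To average \eqref{E:df} and \eqref{E:dW}, we need the distribution of $e_k$. With frozen coefficients, \eqref{E:de} is a rotation of a circle. The same mechanism is familiar from sigma-delta modulation \cite{Gray}.

\begin{lemma}\label{L:equi}
Let a late sequence converge to an element of $\cS$ with $r>0$, and let $I$ be a bounded time interval. Summing over the indices placed in $I$, we have
$$h\sum e_k^+\to\int_I\frac{(b-a)^2}{2b}\,d\tau,\qquad\text{and, if }r<r_-,\qquad h\sum e_k^-\to\int_I\frac{a^2}{2b}\,d\tau.$$
\end{lemma}

\begin{proof}
By \eqref{E:taylor} and $u\equiv0$, we have $e_k=o(1/h)$ on every bounded interval. Since $a\ge c$, \eqref{E:de} shows that $e_k$ decreases by at least $c/2$ per step while it is positive. Its increments are bounded. Starting one time unit before $I$, we conclude that $e_k^+$ is bounded on $I$. If $r<r_-$, then $b-a\ge c$, and the same argument bounds $e_k^-$.

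Fix a time $\tau$ at which $\theta=a/b$ is irrational. By \eqref{E:ellipse}, this excludes only countably many times. Freeze $a$ and $b$ at $\tau$, and let $0<\eta<\min\{a,b-a\}$. On a small interval around $\tau$ and for large $n$, the increment of $e_k$ is within $\eta$ of $-a$ if $e_k>0$, and within $\eta$ of $b-a$ otherwise. Within $o(1/h)$ steps of the left endpoint, $e_k$ crosses zero. It then remains in $[-a-\eta,\,b-a+\eta]$.

Let $k=k_n+\lfloor\tau/h\rfloor$ and fix $M$. Since $\eta$ is arbitrary, every limit point of $(e_k,\dots,e_{k+M-1})$ has entries in $[-a,b-a]$, with consecutive differences congruent to $-a$ modulo $b$. Orbits of an irrational rotation are equidistributed, uniformly in the starting point \cite{KN}. Hence
$$\lim_{M\to\infty}\limsup_{n\to\infty}\bigg|\frac1M\sum_{i=0}^{M-1}e_{k+i}^\pm-\frac1b\int_{-a}^{b-a}e^\pm\,de\bigg|=0.$$
Integrate over $\tau\in I$, using the bounds from the first paragraph, the reverse Fatou lemma and dominated convergence. The integral of the moving average differs from $h\sum e_k^\pm$ by $\cO(Mh)$, and the result follows.
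\end{proof}

\begin{proposition}\label{P:period}
Let a late sequence converge to an element of $\cS$ with $r>0$. Put $k=k_n$ and $J=\lceil P(r)/h\rceil$.
\begin{itemize}
\item[(i)] If $r=r_-$, then $\log(W_{k-J}/W_k)=(1+o(1))\,J\,(p/k+\Lambda s)$.
\item[(ii)] If $r<r_-$, then $\log(r_k/r_{k-J})\ge3J/(2k)$ for large $n$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{L:slide}, the average of $(1+(\alpha-1)\theta)\|v\|^2$ is $2+2(\alpha-2)r$. Sum \eqref{E:dW} over one period, and use \eqref{E:ck} and Lemma~\ref{L:equi}. Since $W_k=1$ and $W_{k-J}\to1$, we get
\begin{equation}\label{E:avg}
\frac1J\log\frac{W_{k-J}}{W_k}=\frac{2+2(\alpha-2)r}k+h^2\bar D+o\Big(h^2+\frac1k\Big),
\end{equation}
where, using $a=\theta b$,
$$D=\frac{(b-a)^2}{2b}+\frac b2+\Big(\frac1\gamma-\frac12\Big)a=\frac b{2\gamma}\big[2\theta+\gamma(1-\theta)(2-\theta)\big].$$
By \eqref{E:ellipse}, $d\tau$ is proportional to $m^{1/2}\,d\phi$. For $r=r_-$ this gives $\gamma\bar D=\Lambda$, which proves (i).

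Let $r<r_-$. Since $\gamma\le1$, we have $D\ge(a+b)/2\ge\lambda_1$. On the other hand, \eqref{E:df} and Lemma~\ref{L:equi} give
$$\frac1{Jh^2}\log\frac{f(y_{k-J})}{f(y_k)}\to\frac{\overline{a\theta}}{2r}\le\lambda_2\bar\theta=\frac{\lambda_2r}{1-r}<\lambda_1.$$
Multiply by $h^2$ and subtract from \eqref{E:avg} to obtain (ii).
\end{proof}

Part (ii) pushes $r_k$ up towards $r_-$. This allows us to pass from bounded time intervals to all iterations.

\begin{proposition}\label{P:trap}
For each bounded open set $B$ there is $T>0$ with the following property. The solution starting from $x_0\in B\setminus\{0\}$ is non-terminating if and only if $r(\tau_0)>\frac34r_-$ for some $\tau_0\ge T$. In that case, for all initial points near $x_0$ and all small $s$, we have $r_k\ge r_-/2$ whenever $kh\ge\tau_0$.
\end{proposition}

\begin{proof}
We first find $\ell>0$ such that, for initial points in $B$, $s\le1/\ell$ and $\tau_0\ge\ell$,
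\begin{equation}\label{E:trap}
r_k\ge r_-/2\ \text{ for }kh\in[\tau_0,\tau_0+\ell]\quad\Longrightarrow\quad r_k\ge r_-/2\ \text{ for all }kh\ge\tau_0.
\end{equation}
If there is none, take counterexamples with $\ell\to\infty$, and let $k_n$ be the first violating index. One step changes the state by a relative amount $\cO(h)$, so $W_{k_n}>0$ and this is a late sequence. A subsequential limit has $r\ge r_-/2$ on $(-\infty,0]$ and $r(0)=r_-/2$. By Lemmas~\ref{L:late} and \ref{L:rigid}, it belongs to $\cS$ and has $r\equiv r_-/2$. Proposition~\ref{P:period}(ii) then gives $r_{k_n}>r_{k_n-J}\ge r_-/2$, a contradiction.

By the same two lemmas, there is $T\ge\ell$ such that, along solutions of \eqref{MAVD} starting in $B\setminus\{0\}$, the function $r$ varies by less than $r_-/8$ on $[\tau_0,\tau_0+\ell]$ whenever $\tau_0\ge T$. Suppose that $r(\tau_0)>\frac34r_-$. By Theorem~\ref{T:limit}, the premise of \eqref{E:trap} holds for nearby initial points and small $s$, and hence so does its conclusion. Letting $s\to0$ gives $r\ge r_-/2$ on $[\tau_0,\infty)$, so the solution does not terminate. The converse follows from Lemma~\ref{L:limsup}.
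\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:plane}
Let Hypothesis \ref{H2} hold with $d=2$ and $\gamma\in(0,1]$, and let $p,\Lambda$ be given by \eqref{E:constants}. Suppose that the solution of \eqref{MAVD} starting from $x_0$ does not terminate. Then $f(y(\tau))=\tau^{-p+o(1)}$. Moreover, as $s\to0$ and $k\sqrt s\to\infty$ at arbitrary relative speeds, the iterates of \eqref{MAPM} satisfy
\begin{equation}\label{E:law}
\frac{-\log f(y_k)}{p\log(k\sqrt s)+\Lambda sk}\to1,\qquad\frac1k\sum_{i=0}^{k-1}\theta_i\to\frac{\lambda_1}{\lambda_2},
\end{equation}
uniformly for initial points in a neighborhood of $x_0$.
\end{theorem}

\begin{proof}
Let $V\not\ni0$ be a compact neighborhood of $x_0$ on which the last assertion of Proposition~\ref{P:trap} holds. Consider late sequences with initial points in $V$. By Lemmas~\ref{L:late} and \ref{L:rigid}, all their limits belong to $\cS$ and have constant $r\in[r_-/2,r_-]$.

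We show that $r=r_-$. Let $\underline r$ be the lower limit of $r_k$ as $s\to0$ and $kh\to\infty$, with initial points in $V$, and suppose that $\underline r<r_-$. Take a late sequence with $r_{k_n}\to\underline r$, and let $j_n$ minimize $r_j/j$ over the integers in $[k_n/2,k_n]$. Then
$$\underline r-o(1)\le r_{j_n}\le r_{k_n}\,j_n/k_n.$$
As $\underline r>0$, we get $j_n/k_n\to1$ and $r_{j_n}\to\underline r$. Pass to a subsequence and apply Proposition~\ref{P:period}(ii) at $j_n$. Since $J/j_n\to0$, we obtain $r_{j_n-J}/(j_n-J)<r_{j_n}/j_n$ and $j_n-J\ge k_n/2$ for large $n$. This contradicts the choice of $j_n$. Hence $r_k\to r_-$.

Now let $J=\lceil P(r_-)/h\rceil$ and $\varepsilon>0$. Proposition~\ref{P:period}(i) applies to every convergent late sequence with initial points in $V$, and $\bar\theta=\lambda_1/\lambda_2$ in its limit. So there are $s_1,T_1>0$ such that, for $s\le s_1$ and $kh\ge T_1$,
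$$\left|\frac{\log(W_{k-J}/W_k)}{p\log\frac k{k-J}+\Lambda sJ}-1\right|\le\varepsilon,\qquad\bigg|\frac1J\sum_{i=k-J}^{k-1}\theta_i-\frac{\lambda_1}{\lambda_2}\bigg|\le\varepsilon.$$
Sum these estimates over the blocks ending at $k,k-J,k-2J,\dots$, until the first index $k'$ with $k'h<T_1$. By Theorem~\ref{T:limit} and the positivity of $W$, the quantity $|\log W_{k'}|$ is bounded uniformly in $V$ and in small $s$. Therefore
$$-\log W_k=(1+\cO(\varepsilon))\big(p\log(kh)+\Lambda sk\big)+\cO_\varepsilon(1).$$
Since $f(y_k)=r_kW_k$ and $k'/k\to0$, both limits in \eqref{E:law} follow. Letting $s\to0$ with $kh\to\tau$ in the last display gives the statement about $f(y(\tau))$.
\end{proof}

\begin{remark}\label{R:Lambda}
The bracket in \eqref{E:constants} is at least $\gamma(2-\Theta+\Theta^2)\ge7\gamma/4$. Chebyshev's integral inequality gives $\int m^{3/2}\ge\frac{\lambda_1+\lambda_2}2\int m^{1/2}$. Thus
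$$\Lambda\ge\tfrac78\gamma\lambda_2.$$
By dominated convergence, $\Lambda/\lambda_2\to\frac43\gamma$ as $\lambda_1/\lambda_2\to0$. In this limit the method rejects almost all its candidates, yet its rate constant exceeds that of Remark~\ref{R:notest} by an unbounded factor. Note also that $\Lambda$ is strictly increasing in $\gamma$. On these problems $\gamma=1$ is faster than $\gamma=2/3$.
\end{remark}

\section{Genericity and the step size $1/L$}\label{S:ext}
We first show that the assumption of Theorem~\ref{T:plane} is typical. Fix a small $\delta>0$. Let $\mathcal P$ be the set of $C^3$ functions $\psi$ supported in $\{\|y\|\le\delta\}$, with $\|\psi\|_{C^3}<\delta$ and $\psi(0)=0$, $\nabla\psi(0)=0$, $\nabla^2\psi(0)=0$. It is an open subset of a Banach space. Each $f+\psi$ satisfies Hypothesis~\ref{H2}, with the same matrix $A$.

\begin{proposition}\label{P:generic}
Let $d=2$. The set $\mathcal U(f)$ of initial points of non-terminating solutions is open. If $f$ is quadratic, it is a nonempty cone. For every $f$, the set $\mathcal U(f+\psi)$ is open and dense for all $\psi$ in a residual subset of $\mathcal P$.
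\end{proposition}

\begin{proof}
Solutions depend continuously on $(\psi,x_0)$, by the Arzel\`a--Ascoli theorem and uniqueness. The functions $f+\psi$ have a common smoothness constant, uniformly bounded sublevel sets, and a common Lipschitz constant for their Hessians near $0$. The rescaling arguments above therefore allow $\psi$ to vary with $n$. In particular, Lemma~\ref{L:miss} holds for such sequences, and $T$ in Proposition~\ref{P:trap} can be chosen independently of $\psi$. The criterion in that proposition shows that the set of non-terminating pairs $(\psi,x_0)$ is open. It also shows that the solutions in Lemma~\ref{L:miss} are non-terminating for large $n$.

For quadratic $f$, the proof of Theorem~\ref{T:poly}(ii) now gives $\varepsilon q_1+q_2\in\mathcal U(f)$ for small $\varepsilon>0$. The set is a cone by homogeneity.

For the last assertion, it suffices to show that, for each $x_0\ne0$, the non-terminating $\psi$ are dense in $\mathcal P$. Baire's theorem can then be applied with a countable dense set of initial points. So suppose that the solution for $\tilde f=f+\psi$ first reaches $0$ at time $\sigma$. Then $v_*:=v(\sigma)\ne0$, and $b>a$ near $\sigma$. By Proposition~\ref{P:basic}(iii), $u<0$ on some interval $[\sigma_0,\sigma)$. On this interval $y$ solves \eqref{AVD}.

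Let $q\perp v_*$ be a unit vector. Let $\omega\ge0$ be smooth, positive at $-v_*$, and supported in the ball of radius $\|v_*\|/2$ around $-v_*$. Put $\chi(y)=\langle q,y\rangle\,\omega(y/\eta)$. For small $\eta>0$, the trajectory meets the support of $\chi$ only when $\sigma-\tau$ is of order $\eta$. At those times $\langle q,y\rangle=\cO(\eta^2)$, so $\nabla\chi(y)=\omega(y/\eta)q+\cO(\eta)$.

Let $y^\varepsilon$ solve \eqref{AVD} for $\tilde f+\varepsilon\chi$, with the same data as $y$ at $\sigma_0$. The derivative $\zeta=\partial_\varepsilon y^\varepsilon|_{\varepsilon=0}$ solves
$$\ddot\zeta+\frac\alpha\tau\dot\zeta+\nabla^2\tilde f(y)\zeta=-\nabla\chi(y)$$
with zero data. Hence
$$\langle q,\zeta(\sigma)\rangle=-\int_{\sigma_0}^\sigma(\sigma-\tau)\,\omega(y(\tau)/\eta)\,d\tau+\cO(\eta^3)\le-c\eta^2$$
for small $\eta$. Fix such an $\eta$. The vectors $v_*$ and $\zeta(\sigma)$ are linearly independent, so $y^\varepsilon$ does not vanish near time $\sigma$ for small $\varepsilon\ne0$. Along $y^0$, the function $u$ changes sign at $\sigma$. Thus the first zero of $u$ along $y^\varepsilon$ after $\sigma_0$ tends to $\sigma$ as $\varepsilon\to0$. Up to that zero, $y^\varepsilon$ continues the solution of \eqref{MAVD} for $\tilde f+\varepsilon\chi$. Lemma~\ref{L:miss} applies, and this solution does not terminate for small $\varepsilon\ne0$.
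\end{proof}

The step has to be small only in relation to the eigenvalues that govern the slow motion. On an ill-conditioned problem, the usual step size can meet this requirement.

\begin{corollary}\label{C:standard}
For every $K>0$ there are a quadratic $f$ on $\R^3$, with extreme Hessian eigenvalues $0<\mu<L$, and a nonempty open set of initial points on which, with $s=1/L$,
$$f(y_k)=\cO\big(e^{-K\mu k/L}\big)\ \text{ for M-FISTA},\qquad\limsup_{k\to\infty}f(y_k)^{1/k}=1-\frac\mu L\ \text{ for FISTA}.$$
\end{corollary}

\begin{proof}
Fix $\kappa>\max\{1,8K/7\}$. Take the Hessian $\operatorname{diag}(\varepsilon,\kappa\varepsilon,1)$ with small $\varepsilon>0$, so that $\mu=\varepsilon$ and $s=L=1$. The first candidate is accepted and has zero third coordinate, and $x_1=y_1$. That coordinate remains zero from then on. The first two coordinates are exactly the iterates for the planar Hessian $\operatorname{diag}(1,\kappa)$ with step size $\varepsilon$. For this problem, Proposition~\ref{P:generic} provides a non-terminating initial point with nonzero first coordinate, and $\Lambda>K$ by Remark~\ref{R:Lambda}. Apply Theorem~\ref{T:plane} and Remark~\ref{R:notest} in a neighborhood of that point.
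\end{proof}

\section{Conclusions}\label{S:concl}
The test in \eqref{MAPM} changes the limit dynamics, replacing uphill motion by geodesic sliding. This weakens the vanishing friction, but it forces the velocity into directions of higher curvature, where the discrete dissipation is stronger. The method is therefore slower in the polynomial phase and faster in the linear phase, and \eqref{E:law} quantifies both effects for generic planar problems.

These results describe individual smooth problems and do not replace worst-case bounds for the composite class. The thresholds on $s$ come from compactness and are not explicit. For $d\ge3$, Theorem~\ref{T:linear} assumes bounded runs of rejections, and we have not proved that this assumption holds generically.

\end{document}
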